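# THE SQUARED PRICE OF READING TWO SPANS: ROTARY DIMENSION, FREQUENCY SPACING, AND REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rotary spectrum that is cheap to reuse for one address can be expensive to reuse for two spans. We consider a position-only attention head that must spread its weight over Gaussian spans whose centers and common width are supplied with the query. Let $n$ be the context length, $A$ the score amplitude, and $\lambda=\log n/\log A$. For amplitudes between polylogarithmic and polynomial, we determine the required number of rotation blocks with its leading constant. One span needs $(2+o(1))\lambda$ blocks. So do two spans, if the spectrum is redesigned for each task. A spectrum shared by all two-span tasks needs $(1+o(1))\lambda^2$ blocks, and this many suffice. Reuse, known to cost one extra block for a single address, therefore squares the dimension for two spans. The laws also fix the frequency distribution. Geometric spacing is asymptotically forced for one span and wastes at least a factor of two for two spans. For $s$ widely separated spans, the dimension is of order $s\lambda^2$, up to a factor $\log s$.

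## 1 INTRODUCTION

RoPE makes the attention score a trigonometric function of relative position (Su et al., 2021). Anonymous (2027) priced the retrieval of one supplied address in this channel and found reuse almost free: one frozen spectrum with $m+1$ blocks matches every task-specific design with $m$ blocks. Attention also pools over stretches of text, often several at once. This raises the next resource question: *does reuse stay cheap when a head must read two spans whose positions and width are unknown to the designer?*

**Reuse squares the dimension.** It does not. Matching the worst-case amplitude of task-specific $m$-block spectra takes $(1/4+o(1))m^2$ shared blocks, even when the context length is known. With $k$ blocks, the amplitude exponent changes from $2/k$ for one span to $1/\sqrt k$ for two.

The cause is a failure to bind a local offset to a distant location. Averaging over a span removes the fast frequencies, and the slow ones cannot resolve its position. Only a narrow band remains. If the distance between two regions is almost a common period of that band, the head cannot select the left part of one region together with the right part of the other. Every band must therefore distinguish all distant locations by itself. There are about $\lambda$ bands, and each needs about $\lambda$ frequencies.

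**The optimal spacing.** For one span, the logarithms of the wavelengths must be asymptotically uniform, as in standard RoPE with base about $n$. For two spans, their density must decrease linearly, because narrow spans have more locations to confuse.

**From two spans to many.** The exponent of $\lambda$ does not rise again. The nearly linear dependence on the number of spans comes from an interpolation bound for sparse exponential sums.

Section 2 fixes the model, and Sections 3–4 state the laws and explain their mechanisms. The appendices contain the complete proofs.

## 2 THE SPAN TASK AND ITS RESOURCE CONTRACT

**Scores and cost.** We use the position-only channel of Anonymous (2027). Positions are $t=0,\dots,n-1$. Write $\ell=\log n$ and $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to the nearest integer. A spectrum $\theta_1,\dots,\theta_k$ permits the scores

$$f(t)=\sum_{j=1}^k\operatorname{Re}\big(z_je(\theta_jt)\big),\qquad\text{with amplitude }\sum_j|z_j|.$$

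The coefficients may depend on the task. We may assume $0\le\theta_j\le1/2$. Attention is $\alpha=\operatorname{softmax}(f)$.

**Spans.** For a width $w\ge1/(2\ell)$, let $\gamma_w(u)\propto e^{-u^2/2w^2}$ be a distribution on the integers $|u|\le w\ell$. An $s$-span task consists of $w$ and integer centers $r_1,\dots,r_s$ at mutual distance at least $w\ell^4$. The *windows* $\{t:|t-r_a|\le w\ell\}$ must lie in the context. The target is

$$p(t)=\frac1s\sum_{a=1}^s\gamma_w(t-r_a).$$

**Reliability.** Fix $s$ and $0<\varepsilon\le1/(2s)$. A score *succeeds* if its excess cross-entropy satisfies

$$\mathrm{KL}(p\,\|\,\alpha)\le\varepsilon.\tag{1}$$

By Pinsker's inequality, the readout error is then at most $\sqrt{2\varepsilon}$ for all values of norm at most one. When $s=1$ and $w=1/(2\ell)$, the target is one address. In that case the left side is $\log(1+Z)$, where $Z$ is the leakage of Anonymous (2027), so (1) extends that contract.

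**Dimension.** Let $k_s(n,A)$ be the least size of one spectrum on which every $s$-span task succeeds with amplitude at most $A$. Let $m_s(n,A)$ be the least size that suffices when each task chooses its own spectrum. All limits have $n\to\infty$ and

$$\frac{\log A}{\log\log n}\to\infty,\qquad\lambda:=\frac{\log n}{\log A}\to\infty.\tag{2}$$

The scaled query–key norm is at least the amplitude. One common uniform key realizes any score at a norm at most $\sqrt k$ times its amplitude (Anonymous, 2027, §2). Our spectra have $k=A^{o(1)}$, so every result also holds for the query–key norm with a common key.

## 3 THE EXACT COST OF A SPECTRUM SHARED BY TWO-SPAN TASKS

**Theorem 1 (Two spans square the dimension).** *In the regime (2),*

$$k_2(n,A)=(1+o(1))\,\lambda^2.$$

The lower bound covers every spectrum, including learned spectra and spectra chosen for the given $n$ and $A$.

### 3.1 The benchmarks that remain linear

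**Proposition 2 (One span, or one task).** *In the regime (2),*

$$k_1(n,A)=(2+o(1))\lambda,\qquad m_2(n,A)=(2+o(1))\lambda.$$

*A geometric spectrum attains the first bound.*

Consequently $k_2=(1/4+o(1))\,m_2^2$. The proposition also separates heads from width. Averaging two one-span heads gives the two-span readout with about $4\lambda$ blocks in total, whereas a single head satisfying (1) needs about $\lambda^2$.

### 3.2 Why every frequency band must cover the whole context

Write $\hat p(\theta)=\sum_tp(t)e(\theta t)$, and let $H$ denote entropy. Any distribution $p'$ on the positions satisfies $\log\sum_te^{f(t)}\ge\mathbb E_{p'}f+H(p')$. Success with amplitude at most $A$ therefore implies

$$A\max_j|\hat p'(\theta_j)-\hat p(\theta_j)|\ \ge\ H(p')-H(p)-\varepsilon.\tag{3}$$

Consider four disjoint spans at offsets $0,D,T,T+D$. Let $p$ use the outer two and $p'$ use all four equally. Then (3) reads

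$$A\max_j\big|\hat\gamma_w(\theta_j)\,\sin(\pi\theta_jD)\,\sin(\pi\theta_jT)\big|\ \ge\ \log2-\varepsilon.$$

Take $D$ slightly larger than the windows. The first factor removes frequencies far above $1/w$, and the second removes those far below $1/(Aw)$.

A frequency near $A^{-z}/w$, with $0<z<1$, is removed when $\|\theta T\|\ll A^{z-1}$. Pigeonholing among about $n/w$ choices of $T$ achieves this for the whole band, unless the exponents $1-z$ sum to about $\log_A(n/w)$. Averaging this requirement over $\log w$ gives $k/2\ge(1-o(1))\lambda^2/2$. Appendix B gives the details.

### 3.3 A matching construction

To meet this count, almost every block must carry an independent frequency. Nonnegative functions that vanish at two targets, however, are naturally built from harmonics. The construction reconciles these needs in three steps.

1. A small harmonic part of the spectrum suppresses everything outside neighborhoods of the targets and of at most two aliases.
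2. Harmonics also provide the Gaussian wells, unless the target distance is close to one of their periods.
3. In that case, one independent frequency breaks the period. Subtracting its periodic approximation leaves a function that is nearly zero around one target and nearly linear around the other. This moves one well without moving the other, and also removes the aliases.

The cost of the last step matches the quantity in the lower bound. Appendix D proves this.

## 4 OPTIMAL SPACING AND MANY SPANS

Call $u_j=\log(1/\theta_j)/\log n$ the *normalized log-wavelength* of block $j$.

**Theorem 3 (The optimal frequency distributions).** *Assume (2).*

1. *If a spectrum serves all one-span tasks with $(2+o(1))\lambda$ blocks, the empirical distribution of its $u_j$ tends to the uniform distribution on $[0,1]$.*
2. *If it serves all two-span tasks with $(1+o(1))\lambda^2$ blocks, that distribution tends to the density $2(1-u)$ on $[0,1]$.*
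3. *A geometric progression in $(0,1/2]$ that serves all two-span tasks has at least $(2-o(1))\lambda^2$ terms.*

Thus the $j$th wavelength should be about $n^{j/k}$ for one span and about $n^{1-\sqrt{1-j/k}}$ for two.

For more spans we use a wider, still subpolynomial, separation. Define $k_s^{\rm far}$ as $k_s$ restricted to tasks whose centers are at least $wA^{\sqrt\lambda}=wn^{o(1)}$ apart.

**Theorem 4 (Many spans).** *There is an absolute constant $C$ such that, for each fixed $s\ge2$ and all large $n$ in the regime (2),*

$$(s-1-o(1))\,\lambda^2\ \le\ k_s^{\rm far}(n,A)\ \le\ C\,s\log(2s)\,\lambda^2.$$

The construction replaces each frequency of a geometric spectrum by a tight cluster of $O(\lambda s\log s)$ frequencies. The beats within a cluster give that frequency a separately chosen phase at each span. Any one width uses only $O_s(\lambda)$ of the blocks. The square therefore requires both a second span and an unknown width.

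## 5 RELATED WORK AND SCOPE OF COMPARISON

**Resource laws for rotary retrieval.** Anonymous (2027) is the closest work. It supplies the channel, the amplitude accounting, the exponent $2/k$ for an interior address, and the comparison with task-specific spectra. The task-specific lower bound in Proposition 2 adapts its paired-return argument. That paper requires constant-factor competitiveness on every task and at every length. We ask only for the worst-case amplitude at one length, and even this weaker demand costs quadratically many blocks. Sanford et al. (2023) study averaging over supplied sets of individual positions, with keys that need not be rotary.

**Frequencies and task scale.** Barbero et al. (2024) analyze the roles of fast and slow frequencies. Wu, Liu, and Jadbabaie (2026) match a frequency to a dependency width, and Wang et al. (2026) use a single-window task to argue for head-specific frequencies. Du et al. (2026) derive spurious attention peaks from joint returns. Wu, Du, and Peng (2026) bound context length through a conflict between semantic stability and positional sensitivity. Our question differs in counting the blocks that one spectrum needs for several spans at all widths.

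**Inherited tools.** Gaussian positional attention appears in Cordonnier et al. (2020). Nonnegative polynomials that vanish on a target support are standard recovery certificates (de Castro & Gamboa, 2012). Inequality (3) is the Gibbs variational principle. Appendix E combines Nazarov's (1993) method of removing exponentials by logarithmic differentiation with a dyadic form of the principal partition of a matroid. To our knowledge, the dimension laws, the frequency distributions, and the interpolation bound of Lemma 11 are new.

## 6 DISCUSSION AND LIMITATIONS

Nearly free reuse does not survive the passage from one address to two spans. A rotary block is useful only within a limited range of widths, so the capacity to tell distant locations apart must be bought again in every range.

The results concern one position-only head under the cross-entropy contract. The exact constants are for Gaussian spans of equal width and weight. We claim no lower bound for a total-variation contract or for non-rotary encodings. For $s\ge3$, the upper bound assumes wider separation and leaves a factor $\log s$ open.

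The laws are asymptotic. At $k=64$ and $n=2^{17}$, the leading factors $n^{2/k}$ and $n^{1/\sqrt k}$ are only about $1.4$ and $4.4$. They do not predict the failure of a deployed model, and we report no experiments.

## REFERENCES

Anonymous. The Price of Reliable Rotary Retrieval: Task Geometry, Shared Spectra, and Minimal Adaptation. Under review at ICLR, 2027.

F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, and P. Veličković. Round and Round We Go! What Makes Rotary Positional Encodings Useful? arXiv:2410.06205, 2024.

J.-B. Cordonnier, A. Loukas, and M. Jaggi. On the Relationship between Self-Attention and Convolutional Layers. ICLR, 2020.

Y. de Castro and F. Gamboa. Exact Reconstruction Using Beurling Minimal Extrapolation. *J. Math. Anal. Appl.*, 395, 2012.

G. Du, L. Huang, S. Wang, S. Li, and K. Lyu. WavePrune: One Period Is Often Enough for RoPE. arXiv:2610.06963, 2026.

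F. Nazarov. Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type. *Algebra i Analiz*, 5(4), 1993.

C. Sanford, D. Hsu, and M. Telgarsky. Representational Strengths and Limitations of Transformers. arXiv:2306.02896, 2023.

J. Su, Y. Lu, S. Pan, A. Murtadha, B. Wen, and Y. Liu. RoFormer: Enhanced Transformer with Rotary Position Embedding. arXiv:2104.09864, 2021.

S. Wang, Y. Zheng, T. Zhu, S. Chen, S. Liu, S. Zheng, and J. Li. AdaRoPE: Not All Attention Heads Should Rotate and Scale Equally. arXiv:2607.19363, 2026.

X. Wu, S. Liu, and A. Jadbabaie. How Data Shapes RoPE Frequency Usage: From Positional Scale Matching to Length Generalization. arXiv:2607.07678, 2026.

Y. Wu, Y. Du, and H. Peng. RoPE at the End of Its Rope? Theory, Diagnosis, and Mitigation of Long-Context Failures. arXiv:2609.39929, 2026.

## A NOTATION AND ELEMENTARY REDUCTIONS

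Throughout, $n$ is large and error terms are uniform over tasks. Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearest center.

For an exponential sum $F$, let $|F|_W$ be the sum of the moduli of its coefficients, including the constant term. This quantity is submultiplicative and bounds $\sup|F|$. For real $F$ it also bounds the amplitude, since softmax ignores constants.

We often use $2\|x\|\le|\sin\pi x|\le\pi\|x\|$. If $X$ is uniform on an interval of length at least $1$, then $\Pr(\|X\|<\delta)\le4\delta$. For length at least $1/4$, the bound is $8\delta$.

Call a real function $g$ *accurate* if

- $g(r_a+u)=u^2/2w^2+o(1)$ on every window, and
- $g\ge2\ell$ at every other position.

The score $-g$ then succeeds. Indeed, the other positions add at most $1/n$ to a softmax denominator that is at least $1-o(1)$. Hence $p/\alpha\le1+o(1)$ on the windows.

**Lemma 5 (One well).** *Let $R\ge2$, $1/(Rw\ell^3)<\theta_0\le1/(w\ell^3)$, and $\theta_j=\theta_0R^{-j}$. For $0\le J\le\ell$, put*

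$$G(u)=\frac{\sin^2\pi\theta_0u}{2\pi^2\theta_0^2w^2}+3\ell R^2\sum_{j=1}^J\sin^2\pi\theta_ju.$$

*Then $|G|_W\le R^2\ell^6$. Moreover, $G(u)=u^2/2w^2+o(1)$ for $|u|\le w\ell$, and $G(u)\ge3\ell$ for $w\ell<|u|\le1/(2\theta_J)$.*

*Proof.* The norm bound follows from $|\sin^2|_W=1$. On the window, the first term has error $O(\theta_0^2w^2\ell^4)=O(\ell^{-2})$, and the sum contributes $O(\ell^{-3})$. For $w\ell<|u|\le1/(2\theta_0)$, the first term is at least $2\ell^2/\pi^2$. For $1/(2\theta_{j-1})<|u|\le1/(2\theta_j)$, we have $\sin^2\pi\theta_ju\ge R^{-2}$. □

For two centers, write $T=r_2-r_1>0$ and

$$S_\xi(t)=\sin^2\pi\xi(t-r_1)\,\sin^2\pi\xi(t-r_2),\qquad Q_\xi=\frac{S_\xi}{(\pi\xi\sin\pi\xi T)^2}.$$

These functions are nonnegative and use only the frequencies $\xi$ and $2\xi$.

**Lemma 6 (Two wells).** *Suppose $d=\|\xi T\|/\xi>0$. Then $|Q_\xi|_W\le\xi^{-4}d^{-2}$, and:*

*(a) If $|u|\le d/2$, then $Q_\xi(r_a+u)=u^2(1+O(|u|/d))$ and $Q_\xi(r_a+u)\ge u^2/25$.*

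*(b) If $T,|t-r_1|,|t-r_2|\le1/(2\xi)$, then $Q_\xi(t)\ge\operatorname{dist}(t)^2/25$.*

*Proof.* The norm bound uses $|\sin\pi\xi T|\ge2\xi d$. For (a), write

$$Q_\xi(r_a+u)=u^2\Big(\frac{\sin\pi\xi u}{\pi\xi u}\Big)^2\Big(\frac{\sin\pi\xi(u\mp T)}{\sin\pi\xi T}\Big)^2.$$

Both ratios have modulus $1+O(|u|/d)$. Their moduli are at least $2/\pi$ and $1/\pi$, respectively.

For (b), the sine bounds give $Q_\xi(t)\ge16\pi^{-4}(t-r_1)^2(t-r_2)^2/T^2$. The larger of the two distances is at least $T/2$. □

## B LOWER BOUNDS AND FREQUENCY DISTRIBUTIONS

Put $x_j=\log_A(1/\theta_j)$ and $\lambda'=\lambda-\sqrt\lambda-1$. Define $\kappa=o(1)$ by $A^\kappa=\ell^2$. We test the widths $w=A^y$ for $0\le y\le\lambda'$, with offset $D=\lceil3w\ell\rceil$.

Poisson summation gives

$$\sum_{u\in\mathbb Z}e^{-u^2/2w^2}e(\theta u)=w\sqrt{2\pi}\sum_{b\in\mathbb Z}e^{-2\pi^2w^2(\theta-b)^2}.$$

Truncation changes the left side by $O(we^{-\ell^2/2})$, and the normalizer of $\gamma_w$ has order $w$. Therefore

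$$|\hat\gamma_w(\theta_j)|\le n^{-2}\qquad\text{whenever }x_j<y-\kappa.\tag{4}$$

### B.1 Two or more spans

Let $T\le n/(2s)$ be a positive multiple of $T_0=\lceil2wA^{\sqrt\lambda}\rceil$. There are at least $A^{\lambda'-y}$ choices of $T$.

For $a=0,\dots,s-1$, consider the pair of locations $D+aT$ and $2D+aT$. Take the first as a center when $a$ is even, and the second when $a$ is odd. This is a widely separated task.

Let $b=\max_a\binom{s-1}a$. Form $p'$ by moving the fraction $\binom{s-1}a/(2b)$ of span $a$ to the other location in its pair. All $2s$ windows are disjoint, and some span is split in half. Thus $H(p')-H(p)\ge(\log2)/s$, and the right side of (3) is at least a positive constant. By the binomial theorem,

$$|\hat p'(\theta)-\hat p(\theta)|=\frac{|\hat\gamma_w(\theta)|\,|1-e(\theta D)|\,|1-e(\theta T)|^{s-1}}{2sb}.\tag{5}$$

At $\theta_j$, this is $O_s(\ell A^{y-x_j}\|\theta_jT\|^{s-1})$. Together with (4), this shows that (5) is $o(1/A)$ outside the band $-\kappa\le x_j-y\le1+\kappa$. Inside the band it is also $o(1/A)$, provided that

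$$\|\theta_jT\|\le1/M_j,\qquad M_j=\big\lceil A^{(1+\kappa+y-x_j)/(s-1)}\big\rceil.$$

If the product of these $M_j$ is at most $A^{\lambda'-y}$, Dirichlet's box principle supplies such a $T$, contradicting (3).

Each ceiling costs a factor at most $2\le A^\kappa$. A spectrum that serves all these tasks must therefore satisfy

$$\sum_j\varphi(x_j-y)\ge(s-1)(\lambda'-y)\qquad(0\le y\le\lambda'),\tag{6}$$

where $\varphi(z)=1+s\kappa-z$ on $[-\kappa,1+\kappa]$ and $\varphi=0$ elsewhere.

Since $\int\varphi=1/2+o(1)$, integrating (6) in $y$ gives $k\ge(s-1-o(1))\lambda^2$. This proves the lower bounds in Theorems 1 and 4.

### B.2 The two benchmarks

If $p'$ averages three disjoint translates of $p$, by $0$ and $\pm D$, then

$$H(p')-H(p)=\log3,\qquad|\hat p'(\theta)-\hat p(\theta)|=\tfrac43|\hat p(\theta)|\sin^2\pi\theta D.\tag{7}$$

Apply this to one central span of width $A^y$. By (3) and (4),

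$$\#\{j:-\kappa\le x_j-y\le1/2+\kappa\}\ge1\qquad(0\le y\le\lambda').\tag{8}$$

Integration gives $k_1\ge(2-o(1))\lambda$.

For $m_2$, take two central point targets at distance $T=\lceil\ell^3\rceil$, and put $M=\lceil10\sqrt A\rceil$. If $M^k\le n/(6T)$, some positive multiple $D\le n/3$ of $2T$ has $\|\theta_jD\|\le1/M$ for every $j$. Then (7) bounds the left side of (3) by $0.14$, a contradiction. Hence $m_2\ge(2-o(1))\lambda$.

### B.3 Proof of Theorem 3

Fix $0\le a<b<1$. Integrate (6), with $s=2$, over $a\lambda\le y\le b\lambda$. At least

$$\Big(\int_a^b2(1-u)\,du-o(1)\Big)\lambda^2$$

of the $u_j$ lie within $o(1)$ of $[a,b]$. The density has total mass one, so these lower bounds prove part 2. The same argument applied to (8) proves part 1.

For part 3, the $x_j$ form an arithmetic progression with some step $\Delta$. Applying (6) at $y=0$ and $y=\lambda'-1$ gives $k\Delta\ge\lambda'-4$. The function $\varphi$ decreases on its support and is at most $2$, so (6) at $y=0$ also gives

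$$\lambda'\le\Delta^{-1}\int\varphi+2.$$

Together these yield $k\ge(2-o(1))\lambda^2$. □

## C UPPER BOUNDS FOR THE BENCHMARKS

Let $R=\lfloor\sqrt A/\ell^4\rfloor$, so that $\log_Rn=(2+o(1))\lambda$.

**One span.** Use the frequencies $R^{-j}$ for $1\le j\le\lceil\log_Rn\rceil+2$. For each width, apply Lemma 5 to all of these frequencies that are at most $1/(w\ell^3)$. Then $G(t-r_1)$ is accurate and has norm at most $A$.

**One two-span task.** Add the following three nonnegative functions.

1. Take $G(t-r_1)$ from Lemma 5 with $\theta_0=R^J/T$, choosing $J\ge0$ to put $\theta_0$ in the required range. This function has period $T$. It has the correct wells around $r_1+T\mathbb Z$ and is at least $3\ell$ elsewhere.
2. Take a second function from Lemma 5, centered at $r_1$, with width $T\ell$ and with just enough terms to reach distance $n$. It is $o(1)$ on both target windows and at least $3\ell$ when $|t-r_1|>T\ell^2$.
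3. Take $300\ell\,Q_\xi/T^2$ with $\xi=1/(4T\ell^2)$. By Lemma 6, it is $o(1)$ on the target windows and at least $3\ell$ on the remaining unwanted wells. Its norm is $O(\ell^9)$.

The sum is accurate and has norm at most $A$. It uses at most $\log_RT+\log_R(n/T)+O(1)$ frequencies. This completes Proposition 2. □

## D THE CONSTRUCTION WITH THE EXACT CONSTANT

In Appendices D and E, $B$ is a fixed positive power of $A$, and $L=\lceil\log_Bn\rceil$. By (2), $L\to\infty$ and $L\le\ell$. Every fixed positive power of $B$ eventually exceeds every fixed power of $\ell$.

### D.1 Coarse localization uses few frequencies

**Lemma 7.** *Fix $s$ and $\eta>0$. There are an integer $K=K(s,\eta)$ and a spectrum of size at most $\eta L^2$ with the following property. For any $s$ centers and any $X=B^i$ with $i\ge1$, it supports a function $M_0\ge0$ such that*

$$|M_0|_W\le B^2,\qquad M_0(t)\le B^2(\operatorname{dist}(t)/X)^2,$$

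*and $M_0(t)\ge1$ at every position with $\operatorname{dist}(t)\ge XB^K$.*

*Proof.* At each level $j=1,\dots,L$, draw $m=\lceil\eta L/(2s)\rceil$ independent frequencies uniformly from $[0,B^{-j}]$. Include their first $s$ harmonics. Put $\delta=B^{-1/(2s)}$ and $K=\lceil8s^2(s+1)/\eta\rceil$.

If $i+K\ge L$, take $M_0=0$. Otherwise set

$$M_0(t)=B\sum_\xi\prod_a\sin^2\pi\xi(t-r_a),$$

summing over the drawn frequencies at levels $i<j\le i+K$. The two upper bounds are immediate.

Fix $s$ integer distances in $[XB^K,n]$. The probability that every $\xi$ has $\|\xi u\|<\delta$ for at least one of these distances $u$ is at most

$$(4s\delta)^{Km}\le B^{-Km/(4s)}\le n^{-s-1}.$$

A union bound over $i$ and the distances excludes all such events for some draw. For that draw, some product in $M_0(t)$ is at least $\delta^{2s}=1/B$. □

### D.2 Independent frequencies break every period

For the rest of Appendix D, fix an integer $N\ge100$ and put $B=A^{1/(N+36)}$. The *ladder* consists of the frequencies $B^{-j}$ for $1\le j\le L+15$. We include the first $N$ harmonics of each.

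**Lemma 8.** *One can add $(1+o(1))L^2/N^2$ frequencies so that the following holds. For every ladder frequency $\xi$ and integer $1\le q\le2n\xi$, some available frequency $\omega=\theta\xi$, with $0<\theta\le1$, satisfies*

$$\theta\|q\theta\|\ge B^{-N-3}.$$

*Proof.* For $1\le j\le L+N$, draw $\lceil2(L+N+1-j)/N^2\rceil$ independent frequencies uniformly from $[B^{-j}/2,B^{-j}]$. Their total number is as stated. Let $\xi=B^{-i}$. The range of $q$ is empty unless $i\le L$.

Suppose $q\ge2B^N$ and $0\le z<N$. A frequency at level $i+z$ has $\theta\|q\theta\|<B^{-N}$ with probability at most $8B^{z-N}\le B^{z-N+1/2}$. Each of these levels has at least $2(L-i+2)/N^2$ frequencies, and

$$\sum_{z=0}^{N-1}(N-z-1/2)=N^2/2.$$

All of them fail with probability at most $B^{-(L-i+2)}$. Summing over $q\le2B^{L-i}$ and over $i$ gives at most $2L/B^2<1$.

If $q<2B^N$, take $\theta=B^{-z}$ with $1/(2B)<q\theta\le1/2$. Then $\theta\xi$ is on the ladder, and $\theta\|q\theta\|=(q\theta)^2/q\ge B^{-N-3}$. □

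**Lemma 9 (Two local parabolas).** *If $U\ge1$ and $UB^6\le T\le n$, these frequencies support a real function $\psi_U$ with $|\psi_U|_W\le B^{N+26}$ and*

$$\psi_U(r_a+u)=u^2/U^2+O(B^{-6})\qquad(|u|\le U,\ a=1,2).$$

*Proof.* Choose the ladder frequency with $B^{-16}<\xi U\le B^{-15}$. Write $T=q/\xi+D$, where $q$ is the integer nearest to $\xi T$.

If $|D|\ge UB^6$, take $\psi_U=Q_\xi/U^2$. Lemma 6 gives the required accuracy and a norm of at most $B^{64}$.

Otherwise $1\le q\le2n\xi$. Take $\omega=\theta\xi$ from Lemma 8, and truncate the binomial series for $e(\omega v)$:

$$\Pi(v)=\sum_{j=0}^N\binom\theta j\big(e(\xi v)-1\big)^j.$$

This function has period $1/\xi$. Since $|\binom\theta j|\le1$, its norm is at most $2^{N+1}$. For $|v|\le2UB^6$ we have $\xi|v|\le2B^{-9}$, so $|\Pi(v)-e(\omega v)|\le B^{-8N}$. Define

$$b(v)=\frac1{2\pi\omega}\operatorname{Im}\left[e(-\omega D/2)\,\frac{e(\omega v)-\Pi(v)}{e(q\theta)-1}\right].$$

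By Lemma 8, $(2\pi\omega|e(q\theta)-1|)^{-1}\le UB^{N+19}$. Hence $|b|_W\le2^{N+2}UB^{N+19}$.

Translation by $q/\xi$ fixes $\Pi$ and multiplies $e(\omega v)$ by $e(q\theta)$. For $|v|\le2UB^6$, it follows that $b(v)=O(UB^{-12})$ and

$$b(q/\xi+v)=\frac{\sin2\pi\omega(v-D/2)}{2\pi\omega}+O(UB^{-12})=v-D/2+O(UB^{-12}).$$

The function $\sigma(v)=\sin^2(\pi\xi v)/(\pi\xi)^2$ has period $1/\xi$. On the same range it equals $v^2+O(U^2B^{-6})$. Set

$$\psi_U(r_1+v)=U^{-2}\big(\sigma(v)-2D\,b(v)\big).$$

The estimate near $r_1$ is immediate. Near $r_2$, it follows from

$$(D+u)^2-2D(u+D/2)=u^2.$$

Finally, $|\psi_U|_W\le B^{32}+2^{N+3}B^{N+25}\le B^{N+26}$. □

### D.3 At most two aliases survive

The function $\psi_U$ can be very negative away from the targets. We now build a mask that dominates it there.

Apply Lemma 7 with $s=2$ and $\eta=N^{-3}$, obtaining $K$. Put

$$K'=N+K+7,\qquad\delta=B^{-1/N},\qquad m=3N(K'+2).$$

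There are $\zeta_1,\dots,\zeta_m\in[1/2,1]$ such that

$$\#\{i:\|\zeta_ix\|<9\delta\}<m/3\qquad\text{for all real }x\text{ with }1/2\le|x|\le B^{K'}.\tag{9}$$

To see this, draw them uniformly and test the threshold $10\delta$ on a grid of spacing $\delta$. The failure probability is $O(B^{K'+1}2^m(80\delta)^{m/3})=o(1)$.

Add the first $2N$ harmonics of every $\zeta_iB^{-j}$ with $1\le j\le L+1$. This completes the spectrum, whose size is at most

$$(N^{-2}+N^{-3}+o(1))L^2.\tag{10}$$

Now fix a task. Let $V$ be the least integer power of $B$ that is at least $Bw\ell$. Then $V/w<B^2\ell$. Put $W=VB^{N+K}$ and $\xi_i=\zeta_i/V$.

When $4\delta\le|x|\le1/2$, every $\|\zeta_ix\|$ is at least $2\delta$. Combining this with (9) gives

$$\#\{i:\|\xi_iu\|<2\delta\}<m/3\qquad(4\delta V\le|u|\le WB^7).\tag{11}$$

Take $M_0$ from Lemma 7 at scale $X=VB^N$, and set

$$\Lambda=B^{N+31},\qquad M=\Lambda\Big(M_0+B^4\sum_iS_{\xi_i}^N\Big).$$

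Then $M\ge0$ and $|M|_W\le A/2$. On the windows, $M_0\le B^{2-2N}$ and $S_{\xi_i}\le(\pi/B)^2$, so $M=o(1)$ there.

Call a position *exceptional* if $M(t)<\Lambda$. Write it as $r_1+u$ or $r_2-u$, using its nearest center. In both cases, its distance to the other center is $|u-T|$.

The term $M_0$ forces $|u|<W$. Since $\delta^{4N}=B^{-4}$, each index $i$ satisfies $\|\xi_iu\|<\delta$ or $\|\xi_i(u-T)\|<\delta$. By (11), either $|u|<4\delta V$, or

$$\|\xi_i(u-T)\|<\delta\quad\text{for more than }2m/3\text{ indices }i.\tag{12}$$

Call an exceptional offset with $|u|\ge4\delta V$ an *alias*. Two aliases $u,u'$ share more than $m/3$ of the indices in (12). Applying (11) to their difference gives

$$|u-u'|<4\delta V.\tag{13}$$

### D.4 Proof of Theorem 1

We choose a correction $F$ with $|F|_W\le\Lambda/2$ and put $g=M+F$. Then $|g|_W\le A$, and $g\ge\Lambda/2$ at nonexceptional positions. It remains to make $F$ equal $u^2/2w^2+o(1)$ on the windows and at least $2\ell$ at the other exceptional positions.

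*Case 1: every exceptional offset has $|u|\le2V$, and $T<2VB^6$.* Take $F=Q_\xi/(2w^2)$ with $\xi=1/(VB^7)$. Here $d=T\ge w\ell^4$, so Lemma 6(a) gives error $O(1/\ell)$ on the windows. Lemma 6(b) gives $F\ge\ell^2/50$ at the other exceptional positions. The norm is at most $(\xi w)^{-4}\le B^{37}$.

*Case 2: every exceptional offset has $|u|\le2V$, and $T\ge2VB^6$.* Take $U=2V$ and $F=U^2\psi_U/(2w^2)$. By Lemma 9,

$$F=u^2/2w^2+O(\ell^2B^{-2})$$

on the windows and at all exceptional positions. The norm is at most $2\ell^2B^{N+30}$.

*Case 3: some exceptional offset $D$ has $|D|>2V$.* This offset is an alias, and $|D-T|\ge|D|$. By (11) and (12), $|D-T|>WB^7$. Hence $T\ge2|D|B^6$, and Lemma 9 applies with $U=2|D|$.

By (9) and (12), some $\xi=\xi_i$ has $\|\xi D\|\ge9\delta$ and $\|\xi(D-T)\|<\delta$. For this frequency, $d=\|\xi T\|/\xi\ge8\delta V$. Take

$$F=\frac{Q_\xi}{2w^2}+20\ell\,\psi_U.$$

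Its norm is at most $B^5+20\ell B^{N+26}$. There are three kinds of position to check.

- On the windows, the first term has error $O(\ell^2/(\delta B))=o(1)$, and the second term is $o(1)$.
- For $w\ell<|u|<4\delta V$, Lemma 6(a) makes the first term at least $\ell^2/50$. The second is at least $-o(1)$.
- At an alias, (13) gives $u^2/U^2=1/4+o(1)$. The second term is at least $4\ell$, and the first is nonnegative.

Thus $g$ is accurate in every case. Since $L=(N+36+o(1))\lambda$, the count (10) gives

$$\limsup\frac{k_2(n,A)}{\lambda^2}\le\Big(1+\frac{36}N\Big)^2\Big(1+\frac1N\Big).$$

Letting $N\to\infty$ matches the lower bound of Appendix B.1. □

## E SPARSE INTERPOLATION AND MANY SPANS

Fix $s\ge2$ and put $B=A^{1/8}$. Constants written $C_s$ depend only on $s$ and may change between occurrences.

### E.1 Interpolation with nearly linearly many frequencies

**Lemma 10.** *If $f$ is an exponential sum with at most $s$ terms and frequencies in $[-s-1,s+1]$, then the set $\{x\in[0,1]:|f'(x)|>z|f(x)|\}$ has measure at most $C_s/z$.*

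*Proof.* Assume $f\not\equiv0$. It solves a monic linear differential equation of order $s$ with bounded constant coefficients. Normalizing its initial data places it in a compact family of nonzero entire functions. It therefore has $O_s(1)$ zeros $\rho$ with $|\rho|<2$, and

$$f'(x)/f(x)=\sum_\rho(x-\rho)^{-1}+O_s(1)\qquad(0\le x\le1).$$

For $z$ larger than a constant, the set in question lies within $C_s/z$ of these zeros. □

**Lemma 11 (Sparse interpolation).** *There are $K_1=K_1(s)$ and $\phi_1,\dots,\phi_m\in[0,1]$, with $m\le Cs\log(2s)L$ for an absolute $C$, such that*

$$\max_j\Big|\sum_{a=1}^sc_ae(\phi_jx_a)\Big|\ge\frac{\max_a|c_a|}B\tag{14}$$

*for all $c\in\mathbb C^s$ and all $x_1,\dots,x_s\in[0,n]$ at mutual distance at least $B^{K_1}$. Consequently, any values of modulus at most one at these points are interpolated by a sum $\sum_jz_je(\phi_jx)$ of norm at most $sB$.*

The frequencies will be random. Tuples with many additive relations make the sum in (14) small more often, but there are fewer such tuples. The proof balances these two effects.

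*Proof.* The interpolation statement follows from (14) by Hahn–Banach. To prove (14), normalize $\max|c_a|=1$ and round $x$ and $c$ to grids of spacing $B^{-2}$. This changes each sum by $O_s(B^{-2})$. It suffices to obtain the lower bound $B^{-1/2}/C_s$ for grid data.

**Step 1: count tuples by their relations.** Call $h\in\mathbb Z^s$ a *relation* if

$$\max_a|h_a|\le B^3,\qquad\sum_ah_a=0,\qquad|h\cdot x|\le B^{3s+1}.$$

Let $\mathcal U\subseteq\mathbb R^s$ be the orthogonal complement of the relations. It contains the all-ones vector $\mathbf1$. For a set $S$ of indices, let $\operatorname{rk}S$ be the dimension of the projection of $\mathcal U$ onto the coordinates in $S$.

Cramer's rule, applied to a maximal independent set of relations, places $x$ within $B^{K_0}$ of $\mathcal U$ for some $K_0=K_0(s)$. Take $K_1=K_0+1$. Then no two coordinates agree identically on $\mathcal U$, so every pair of indices has rank two.

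There are $B^{O_s(1)}$ possible spaces $\mathcal U$. For each, the restriction $x_S$ has at most $n^{\operatorname{rk}S}B^{O_s(1)}$ possible grid values.

**Step 2: approximate invariance.** Let $X=\phi x+\phi'\mathbf1$ modulo one, with $\phi,\phi'$ independent and uniform on $[0,1]$. Let $Y$ be an independent uniform point of the torus $\mathcal U/(\mathcal U\cap\mathbb Z^s)$.

Consider $h\in\mathbb Z^s$ with $\max|h_a|\le B^3$. If $h\perp\mathcal U$, the Fourier coefficients of $X$ and $X+Y$ at $h$ agree. Otherwise $h$ is not a relation, so the first has modulus at most $B^{-3s-1}$ and the second is zero.

Approximating by Fejér means of degree $\lfloor B^3\rfloor$ gives

$$\mathbb E\Phi(X)=\mathbb E\Phi(X+Y)+O_s(1/B)\tag{15}$$

for every $[0,1]$-valued function $\Phi$ on the torus with Lipschitz constant $O_s(B)$.

**Step 3: sort indices by density.** Put $F_0=\{1,\dots,s\}$. Choose $F_{i+1}\subseteq F_i$ to maximize $|F|-2^{i+1}\operatorname{rk}F$, by a rule depending only on $\mathcal U$. Write $\rho_i=\operatorname{rk}F_i$. The set $F_i$ is empty once $2^i>s$. Maximality gives

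$$\operatorname{rk}(S\cup F_{i+1})-\rho_{i+1}\ge|S|/2^{i+1}\qquad(S\subseteq F_i\setminus F_{i+1}).\tag{16}$$

We also have $2^i(\rho_i-\rho_{i+1})\le|F_i|-|F_{i+1}|$. This is trivial for $i=0$ and follows from the maximality of $F_i$ otherwise. Summation yields

$$\sum_i2^i\rho_i\le2s.\tag{17}$$

**Step 4: isolate one coefficient.** Let $P_i(X)=\sum_{a\in F_i}c_ae(X_a)$ and $\nu_i=7\cdot2^i\log(2s)$. We claim that, for $a\in F_i\setminus F_{i+1}$ and $z\ge1$,

$$\Pr\big(|P_i(X+Y)|<2^{-s}z^{-\nu_i}|c_a|\big)\le C_s/z.\tag{18}$$

We delete terms by repeatedly multiplying the coefficients by a vector $u\in\mathcal U$. Each vector will have $|u_a|\ge1/2$ and be bounded by $s+1$ on the set $S$ of indices not yet deleted. Initially $S=F_i$.

We use one standard fact. A $\rho$-dimensional space of functions on a finite set has $\rho$ interpolation points whose Lagrange functions are bounded by one. It follows by choosing the points to maximize the absolute evaluation determinant.

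- Suppose $F_{i+1}$ is nonempty and has not been deleted. Apply the fact on $S\setminus F_{i+1}$ to the vectors of $\mathcal U$ that vanish on $F_{i+1}$. Let $v$ be the sum of the Lagrange functions. If $|v_a|\ge1/2$, use $v$ to delete $F_{i+1}$. Otherwise use $\mathbf1-v$ to delete the interpolation points.
- Suppose $S$ is disjoint from $F_{i+1}$ and $|S|\ge2$. Apply the fact to $\mathcal U$ on $S$, which has dimension $\rho\ge2$. Let $v$ be the sum of $\lfloor\rho/2\rfloor$ Lagrange functions. One of $v$ and $\mathbf1-v$ has modulus at least $1/2$ at $a$, and it deletes at least $\rho/3$ indices.

By (16) and subadditivity of rank, every step except the deletion of $F_{i+1}$ removes at least a fraction $1/(6\cdot2^i)$ of $S\setminus F_{i+1}$. After at most $\min(s,\nu_i)$ steps, only term $a$ remains. Its modulus is at least $2^{-s}|c_a|$.

Up to the factor $2\pi\sqrt{-1}$, each step differentiates the current sum along $u$. The law of $X+Y$ is invariant under translation along $u$. By Lemma 10, a step increases the modulus by more than a factor $z$ with probability at most $C_s/z$. This proves (18).

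**Step 5: take a union bound.** Put $\beta=B^{1/(28s\log2s)}$. By (17),

$$\prod_i\beta^{\rho_i\nu_i}\le B^{1/2}.$$

For $a\in F_i\setminus F_{i+1}$, let $\tau=2^{-s-2}\beta^{-\rho_i\nu_i}|c_a|$. Suppose $\tau\ge1/B$. Apply (15) to a cutoff of $|P_i|$ between $\tau$ and $2\tau$, and then apply (18) with $z=\beta^{\rho_i}\le B$. This gives

$$\Pr\big(|P_i(\phi x)|\le\tau\big)\le C_s\beta^{-\rho_i}\le\beta^{-\rho_i/2}.$$

Draw $m=\lceil6\ell/\log\beta\rceil$ independent frequencies $\phi_j$. The event holds for all of them with probability at most $n^{-3\rho_i}$.

The event depends on $x$ only through $\mathcal U$ and $x_{F_i}$. By Step 1, there are at most $n^{\rho}B^{O_s(1)}\le n^{\rho+1}$ such events of rank $\rho\ge1$, counting all grid coefficients. Some draw therefore avoids them all.

For that draw, put $E_i=\max\{1/B,\max_j|P_i(\phi_jx)|\}$. We have shown that

$$|c_a|\le2^{s+2}\beta^{\rho_i\nu_i}E_i\qquad(a\in F_i\setminus F_{i+1}).$$

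Removing these terms gives $E_{i+1}\le C_s\beta^{\rho_i\nu_i}E_i$. Iteration yields $\max_a|c_a|\le C_sB^{1/2}E_0$. Thus $E_0\ge B^{-1/2}/C_s>1/B$, as required. □

### E.2 Proof of Theorem 4

Appendix B.1 gives the lower bound. For the upper bound, apply Lemma 7 with $\eta=1$, obtaining $K$. Add the frequencies

$$B^{-j}\big(1+\phi_iB^{-K-9}\big),\qquad1\le j\le L+K+6,\quad1\le i\le m,$$

where the $\phi_i$ come from Lemma 11. For large $n$, the total is at most an absolute constant times $s\log(2s)\lambda^2$.

Fix a widely separated task. Let $V$ be the least integer power of $B$ that is at least $w\ell^3$, and put $W=VB^{K+4}$. Apply Lemma 5 with $R=B$, $\theta_0=1/V$, and $J=K+5$. Write its function as

$$G(u)=\sum_ja_j(1-\cos2\pi\theta_ju),\qquad\sum_ja_j\le B^2\ell^6.$$

Its guarantees cover all $|u|\le W$.

For each $j\le J$, the points $r_a\theta_jB^{-K-9}$ are at least $A^{\sqrt\lambda}B^{-O_s(1)}\ge B^{K_1}$ apart. Lemma 11 supplies

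$$\chi_j(t)=\sum_iz_{ji}\,e\big(\phi_i\theta_jB^{-K-9}t\big),\qquad\chi_j(r_a)=e(-\theta_jr_a),\qquad|\chi_j|_W\le sB.$$

Over distance $W$, this function changes by $O_s(B^{-4})$. Consequently

$$F(t)=\sum_ja_j\big(1-\operatorname{Re}[\chi_j(t)e(\theta_jt)]\big)$$

equals $G(t-r_a)+o(1)$ whenever $|t-r_a|\le W$. It uses only the listed frequencies and has norm at most $B^4$.

Take $M_0$ from Lemma 7 at scale $X=VB^4$, and set $g=F+B^5M_0$. The added term is nonnegative. It is at most $1/B$ on the windows and at least $B^5$ where $\operatorname{dist}(t)\ge W$. Hence $g$ is accurate, and $|g|_W\le B^4+B^7\le A$. □
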